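# Semi-Nonparametric Indirect Inference without Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Blasques (2011) proposed estimating an infinite dimensional parameter by indirect inference with no upper bound on the size of the sieve. This paper determines what that proposal can achieve in a class of uniformly ergodic latent Markov models, known up to a bounded measurable function of the state. The estimator matches empirical characteristic functions over arbitrarily large finite sieves, with a number of simulations that grows with the logarithm of their size. It uses no penalty or smoothness constraint. All its versions are consistent if and only if, at almost every state, the true transition law is not a mixture of other admissible laws.

Under a second-order form of this condition, and with additive measurement errors of ordinary smoothness $a$, an interior-valued $s$-Hölder function of $d$ variables is estimated in a weighted $L^2$ norm at the rate $\max\{T^{-s/(2s+2a+d)},T^{-1/4}\}$. A logarithmic factor appears when the two terms coincide. Supersmooth errors give logarithmic rates. For Gaussian autoregressions with regular error laws, the first term and the logarithmic rates are minimax. When $T^{-1/4}$ dominates, it is exact under a further integrability condition, and the fitted moments are not asymptotically Gaussian.

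## 1 Introduction

Dynamic models with unobserved variables are often easy to simulate even when their likelihood is out of reach. Indirect inference (Gourieroux et al. 1993) estimates them by making simulated data resemble observed data. When the unknown is a function, estimators of this kind are normally regularized by a compact parameter space, a slowly growing sieve or a penalty; see Newey and Powell (2003) and Chen and Pouzo (2012). The right amount of regularization depends on the smoothness of the function and on the ill-posedness of the problem. Both are hard to assess from a simulator.

Blasques (2011) suggested that indirect inference might escape this difficulty. His semi-nonparametric indirect inference (SNPII) estimator is stated to be $\sqrt T$-consistent and asymptotically Gaussian under a lower bound alone on the growth of the sieves. The argument requires the derivative of the binding function to have a continuous inverse (his Assumption 23). With finite dimensional auxiliary statistics and the product topology, this cannot hold on an infinite dimensional space. Indeed, a basic neighborhood of zero restricts only finitely many coordinates, so its preimage under a linear map contains a line. The question behind the proposal therefore remains: can matching auxiliary statistics replace regularization?

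We answer it for latent Markov chains whose transition density depends on the previous state through an unknown bounded function $\boldsymbol\theta$. The transition family is known, smooth and uniformly ergodic, and the measurement channel is known and injective. The parameter space contains every measurable function with the permitted range. There are three main findings.

*(i)* Regularization is unnecessary for consistency exactly when the true transition law cannot be imitated by a random coefficient (Theorem 2).

*(ii)* Under a second-order form of this condition, the unregularized estimator of an interior-valued function satisfies an oracle inequality (Theorem 3). With additive measurement errors it attains the usual deconvolution rates, down to $T^{-1/4}$, without knowledge of the smoothness (Theorem 4). For example, take a Gaussian autoregression observed with Gaussian noise, or through stochastic volatility. The estimator is then minimax in rate over Hölder balls of every order, however large the sieve (Theorem 5).

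*(iii)* For sufficiently smooth functions, ordinary smooth errors and under an integrability condition, the exact rate is $T^{-1/4}$. No estimator that reproduces the moments uniformly at the $\sqrt T$ rate does better, and none has an asymptotically Gaussian fit (Theorem 6).

The mechanism is visible in the autoregression $x_t=\boldsymbol\theta(x_{t-1})+\varepsilon_t$ with centered shocks. If $\pi_{\boldsymbol\theta}$ is the stationary density, then

$$\mathbb E_{\boldsymbol\theta}|x_t-\boldsymbol\theta_0(x_{t-1})|^2-\mathbb E_{\boldsymbol\theta_0}|x_t-\boldsymbol\theta_0(x_{t-1})|^2=\int|\boldsymbol\theta-\boldsymbol\theta_0|^2\pi_{\boldsymbol\theta}.$$

The estimation loss is thus itself a moment of the fitted model. A function that chases the noise generates simulated data with too much dispersion. Least squares rewards such a function, whereas indirect inference rejects it.

The closest simulation-based estimator is that of Forneron (2023). It matches characteristic functions, as in Carrasco et al. (2007), to estimate a shock density on a slowly growing sieve. The deconvolution rates go back to Fan and Truong (1993). Comte and Taupin (2005) and Lacour (2008) obtain adaptive estimators by penalized model selection, and Tan and Syrgkanis (2026) tune the penalty in conditional moment models by a discrepancy principle.

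Minimum kernel distance estimators converge in the kernel metric without complexity restrictions (Chérief-Abdellatif and Alquier 2022). Alquier and Gerber (2024) transfer such bounds to the parameter by assuming that the kernel metric locally dominates its norm. Webber and Reader (2025) observe numerically that matching a known noise law resists overfitting. We know of no earlier result in which an unpenalized moment-matching estimator on unrestricted sieves attains minimax rates in a strong norm.

Several ingredients are borrowed. Young measures come from control theory (Warga 1972), and the principle that weak convergence to extreme points is strong is due to Visintin (1984). Second-order identification and the $T^{-1/4}$ scale are familiar from neglected heterogeneity (Chesher 1984; Chen 1995). That scale also limits honest confidence balls (Li 1989; Robins and van der Vaart 2006). Multiscale discrepancies appear, together with a smoothness functional, in Grasmair et al. (2018). Our key inequality is akin to the variational source conditions of Hofmann et al. (2007), although here it comes from the model and not from a penalty.

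As for notation, $c$ and $C$ are positive constants that may change between lines. They may depend on the model, the smoothness class and the constant in the optimization tolerance, but never on $T\ge2$ or on the sieves. The first coordinate vector is $\iota$. The Hölder space $\mathcal C^s$ consists of functions with bounded derivatives up to order $\lceil s\rceil-1$, the highest being Hölder with exponent $s-\lceil s\rceil+1$. Complex $L^2$ spaces are treated as real Hilbert spaces, with inner product $\operatorname{Re}\int\bar fg$.

## 2 Preliminary Considerations

Let $U\subset\mathbb R^p$ be compact and convex with nonempty interior. The *parameter space* $\Theta$ is the set of all Borel maps $\boldsymbol\theta:\mathbb R^d\to U$. Under $\mathbb P_{\boldsymbol\theta}$, the latent state $x_t\in\mathbb R^d$ is a stationary Markov chain, and

$$x_t\mid x_{t-1}\sim k\big(\cdot\mid\boldsymbol\theta(x_{t-1})\big),\qquad y_t\mid x_t\sim G(\cdot\mid x_t).\tag{1}$$

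The $y_t\in\mathbb R^q$ are conditionally independent given the states. We observe $y_0,\dots,y_T$, generated under $\boldsymbol\theta_0\in\Theta$. Fix $\kappa>d/2$ and put $\chi(x):=(1+|x|^2)^{-\kappa}$.

**Assumption 1.** *The density $k(x\mid u)$ is strictly positive and infinitely differentiable in $u$ near $U$. It and each of its $u$-derivatives are jointly continuous, and each is bounded on $\mathbb R^d\times U$ by a multiple of $\chi(x)^2$.*

**Assumption 2.** *The function $\Gamma(\xi,x):=\int e^{i\xi\cdot y}G(dy\mid x)$ is continuous in $x$. The map $\nu\mapsto\int G(\cdot\mid x)\nu(dx)$ is injective on finite signed measures. The measure $\int G(\cdot\mid x)\chi(x)^2dx$ has a bounded Lebesgue density.*

The function $\underline k(x):=\min_{u\in U}k(x\mid u)$ is continuous and positive. Hence every $\boldsymbol\theta$ has a unique stationary density $\pi_{\boldsymbol\theta}$ (Lemma 1). We write $\pi_0:=\pi_{\boldsymbol\theta_0}$ and measure errors by

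$$\|\boldsymbol\theta-\boldsymbol\theta'\|_\Theta^2:=\int|\boldsymbol\theta-\boldsymbol\theta'|^2\chi\,\underline k\,dx.$$

Up to a constant, this norm dominates the $L^2$ norm on any bounded set. The space $\Theta$ is not compact.

## 3 The SNPII Estimator

Let $w$ be a probability measure on $\mathbb R^q$ with full support and an atom at the origin. For $L=0,1,\dots$, let $w_L$ be the uniform distribution on $\{\xi\in\mathbb R^q:|\xi|\le2^L\}$. Set $\mathbb H:=L^2(w)$. The *auxiliary factor spaces* are $\mathcal B_L:=L^2(w_L\otimes w)$, with norms $\|\cdot\|_L$. The *auxiliary statistic* and the *binding function* are

$$\hat{\boldsymbol\beta}_T(\xi,\zeta):=\frac1T\sum_{t=1}^Te^{i\xi\cdot y_{t-1}+i\zeta\cdot y_t},\qquad\boldsymbol\beta^*(\boldsymbol\theta):=\mathbb E_{\boldsymbol\theta}\hat{\boldsymbol\beta}_T.$$

Let $\tilde{\boldsymbol\beta}_{T,S}(\boldsymbol\theta)$ be the average of this statistic over $S$ independent paths simulated from (1), each started at a fixed state. The simulation draws are independent of the data and may be shared across values of $\boldsymbol\theta$. With $L_T:=\lceil\log_2T\rceil$, define

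$$\mu_T(\boldsymbol\beta):=\max_{0\le L\le L_T}\|\boldsymbol\beta\|_L,\qquad Q_{T,S}(\boldsymbol\theta):=\mu_T\big(\hat{\boldsymbol\beta}_T-\tilde{\boldsymbol\beta}_{T,S}(\boldsymbol\theta)\big).$$

**Assumption 3.** (i) *The sieve $\Theta_T\subset\Theta$ is finite, and for every $\boldsymbol\theta\in\Theta$ it contains some $\boldsymbol\theta'$ with $\mu_T(\boldsymbol\beta^*(\boldsymbol\theta')-\boldsymbol\beta^*(\boldsymbol\theta))\le T^{-1/2}$.* (ii) *$S\ge\log(T|\Theta_T|)$.*

Part (i) survives any finite enlargement of the sieve. By part (ii), a larger sieve calls for more simulations but not for more data.

An *SNPII estimator* is any measurable $\hat{\boldsymbol\theta}_{T,S}\in\Theta_T$, with $\Theta_T$ and $S$ as in Assumption 3, such that

$$Q_{T,S}(\hat{\boldsymbol\theta}_{T,S})\le\min_{\boldsymbol\theta\in\Theta_T}Q_{T,S}(\boldsymbol\theta)+\eta_T\tag{2}$$

for a deterministic tolerance $0\le\eta_T=O(T^{-1/2})$. Our upper bounds hold for every selection in (2), so they do not rely on regularization by the optimization algorithm.

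## 4 Existence and Measurability

Admissible sieves can be chosen without any information about $\boldsymbol\theta_0$.

**Theorem 1.** (Existence and Fit of SNPII Estimator) *Let Assumptions 1 and 2 hold. Take any increasing sequence of finite sets with dense union in $\Theta$. For each $T$, all sufficiently late terms satisfy Assumption 3(i), and a measurable solution of (2) exists. Moreover, every SNPII estimator satisfies*

$$\sup_{\boldsymbol\theta_0\in\Theta}\mathbb E_{\boldsymbol\theta_0}\,\mu_T\big(\boldsymbol\beta^*(\hat{\boldsymbol\theta}_{T,S})-\boldsymbol\beta^*(\boldsymbol\theta_0)\big)\le CT^{-1/2}.\tag{3}$$

Step functions on sufficiently fine and extensive grids, with values in a fine grid of $U$, are an example. The sieve may have far more free coefficients than there are observations.

## 5 Consistency

A rapidly oscillating function acts on the data like a random coefficient. The following notion describes when this can be detected.

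**Definition 1.** (Extreme Coefficient) *A point $v\in U$ is extreme if the point mass at $v$ is the only probability measure $\nu$ on $U$ with $\int k(\cdot\mid u)\nu(du)=k(\cdot\mid v)$.*

**Theorem 2.** (Consistency of SNPII Estimator) *Let Assumptions 1 and 2 hold and let $\boldsymbol\theta_0\in\Theta$. The following are equivalent.*

(i) *$\boldsymbol\theta_0(x)$ is extreme for almost every $x$.*

(ii) *If $\|\boldsymbol\beta^*(\boldsymbol\theta_n)-\boldsymbol\beta^*(\boldsymbol\theta_0)\|_L\to0$ for every $L$, then $\|\boldsymbol\theta_n-\boldsymbol\theta_0\|_\Theta\to0$.*

(iii) *Every SNPII estimator, for every admissible choice of sieves and tolerance, satisfies $\|\hat{\boldsymbol\theta}_{T,S}-\boldsymbol\theta_0\|_\Theta\xrightarrow{p}0$.*

If every point of $U$ is extreme, the binding function is therefore a homeomorphism of $\Theta$ onto its range in the product topology. Blasques (2011) obtains this property from a high-level condition, his Assumption 10.

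## 6 Convergence Rate

To obtain rates, we also exclude imitation by infinitesimal random coefficients.

**Assumption 4.** *Let $v\in\operatorname{int}U$. Suppose that a vector $\tau$, a positive semidefinite matrix $\Sigma$ and a finite nonnegative measure $\lambda$ on $U\setminus\{v\}$ satisfy*

$$\tau\cdot\nabla_uk(x\mid v)+\operatorname{tr}\big(\Sigma\nabla_u^2k(x\mid v)\big)+\int\frac{k(x\mid u)-k(x\mid v)-(u-v)\cdot\nabla_uk(x\mid v)}{|u-v|^2}\lambda(du)=0\tag{4}$$

*for almost every $x$. Then $\tau$, $\Sigma$ and $\lambda$ are zero.*

Section 8 verifies this for location and scale families. Define $H:U\to\mathbb H$ by

$$H(u)(\zeta):=\int\Gamma(\zeta,x)k(x\mid u)\,dx.$$

Lemma 4 provides a smooth map $\ell:\operatorname{int}U\to\mathbb H$ such that

$$\langle\ell(v),H(u)\rangle\ge|u-v|^2\quad\forall u\in U,\qquad\langle\ell(v),H(v)\rangle=0.\tag{5}$$

The estimator makes no use of $\ell$.

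For $g\in\mathcal B_L$, put $A_Lg(x):=\int\overline{\Gamma(\xi,x)}\,g(\xi,\cdot)\,w_L(d\xi)\in\mathbb H$. For bounded measurable $f:\mathbb R^d\to\mathbb H$ and $r\ge0$, define

$$\Psi_T(f,r):=\inf_{g_L\in\mathcal B_L}\Big\{\int\Big\|f-\sum_{L\le L_T}A_Lg_L\Big\|_{\mathbb H}^2\chi\,dx+r\sum_{L\le L_T}\|g_L\|_L\Big\}.$$

This is the best trade-off between approximating $f$ by observable moments and the size of the coefficients required. From now on, $U_0$ is a fixed compact subset of $\operatorname{int}U$.

**Theorem 3.** (Oracle Inequality) *Let Assumptions 1, 2 and 4 hold. Let $\boldsymbol\theta_0$ take values in $U_0$, and put $f_0:=\chi\,\ell(\boldsymbol\theta_0)$. Then, for every $\boldsymbol\theta\in\Theta$,*

$$\|\boldsymbol\theta-\boldsymbol\theta_0\|_\Theta^2\le C\,\Psi_T\big(f_0,\mu_T(\boldsymbol\beta^*(\boldsymbol\theta)-\boldsymbol\beta^*(\boldsymbol\theta_0))\big).$$

*Consequently, every SNPII estimator satisfies*

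$$\mathbb E_{\boldsymbol\theta_0}\|\hat{\boldsymbol\theta}_{T,S}-\boldsymbol\theta_0\|_\Theta^2\le C\,\Psi_T(f_0,T^{-1/2}).$$

*The constants do not depend on $\boldsymbol\theta_0$.*

Only the regularity of the true function enters this bound. The candidate $\boldsymbol\theta$ may be arbitrarily rough. The bound becomes explicit for additive measurement errors.

**Assumption 5.** *We have $y_t=x_t+z_t$, where the $z_t$ are i.i.d. and independent of the states. Their characteristic function satisfies either* (a) *$|\gamma(\xi)|\ge c(1+|\xi|)^{-a}$ with $a\ge0$, or* (b) *$|\gamma(\xi)|\ge c\exp(-|\xi|^b/c)$ with $b>0$.*

Assumption 5 implies Assumption 2, and it covers observed states with $a=0$. Let $\Theta(s,R)$ be the set of $U_0$-valued functions of $\mathcal C^s$ norm at most $R$. Define

$$r_T^2:=\begin{cases}T^{-2s/(2s+2a+d)}&\text{in case (a), if }s<a+d/2,\\T^{-1/2}\log T&\text{in case (a), if }s=a+d/2,\\T^{-1/2}&\text{in case (a), if }s>a+d/2,\\(\log T)^{-2s/b}&\text{in case (b).}\end{cases}$$

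**Theorem 4.** (Convergence Rate of SNPII Estimator) *Let Assumptions 1, 4 and 5 hold. For all $s,R>0$, every SNPII estimator satisfies*

$$\sup_{\boldsymbol\theta_0\in\Theta(s,R)}\mathbb E_{\boldsymbol\theta_0}\|\hat{\boldsymbol\theta}_{T,S}-\boldsymbol\theta_0\|_\Theta^2\le Cr_T^2.$$

*In case (a) with $s>a+d/2$, it also satisfies, uniformly over $\boldsymbol\theta_0\in\Theta(s,R)$,*

$$\mathbb E_{\boldsymbol\theta_0}\sup_\psi\Big|\int\psi\,(\hat{\boldsymbol\theta}_{T,S}-\boldsymbol\theta_0)\,\pi_0\,dx\Big|\le CT^{-1/2},\tag{6}$$

*where $\psi$ ranges over the real functions of $\mathcal C^s$ norm at most one that are supported in a fixed ball.*

Inequality (6) is the form in which $\sqrt T$-consistency survives for the whole parameter.

## 7 Optimality and Asymptotic Non-Normality

We first compare the SNPII estimator with all estimators, including those that are told $s$ and $R$.

**Theorem 5.** (Minimax Lower Bound) *Let $x_t=\boldsymbol\theta(x_{t-1})+\varepsilon_t$ with i.i.d. $N(0,\sigma^2I)$ shocks. Let $y_t=x_t+z_t$ with independent i.i.d. errors of characteristic function $\gamma$, and let $U_0$ contain a neighborhood of zero. For large $T$, the maximal mean squared $\|\cdot\|_\Theta$ error of any estimator over $\Theta(s,R)$ is at least:*

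(a) *$cT^{-2s/(2s+2a+d)}$, if $|\gamma(\xi)|\le C(1+|\xi|)^{-a}$ and, outside some ball, $z_t$ has a smooth (possibly zero) density with integrable derivatives of all orders;*

(b) *$c(\log T)^{-2s/b}$, if $|\gamma(\xi)|\le C\exp(-|\xi|^b/C)$ with $0<b\le2$, and $z_t$ has a finite moment of some positive order.*

Suppose that the corresponding part of Assumption 5 holds as well. The SNPII estimator is then minimax in rate for all $s<a+d/2$ in case (a), and for all $s$ in case (b).

The next result concerns $s>a+d/2$. It shows that the rate $T^{-1/4}$ is a consequence of fitting the moments, and not of our particular criterion.

**Theorem 6.** (The $T^{1/4}$ Barrier) *Let Assumptions 1, 4 and 5(a) hold, and suppose that, for some $\delta_0>0$,*

$$\sup_{u,v\in U,\ |u-v|\le\delta_0}\int\frac{|\nabla_u^2k(x\mid u)|^2}{k(x\mid v)}dx<\infty.\tag{7}$$

*Let $\boldsymbol\theta_0\in\Theta(s,R)$ with $s>a+d/2$. There is a bounded continuous function $F$ such that the moment $\Lambda(\boldsymbol\theta):=\mathbb E_{\boldsymbol\theta}F(y_0,y_1)$ has the following properties.*

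(i) *Every SNPII estimator $\bar{\boldsymbol\theta}_T$ satisfies*

$$\sup_{\boldsymbol\theta\in\Theta}\mathbb E_{\boldsymbol\theta}|\Lambda(\bar{\boldsymbol\theta}_T)-\Lambda(\boldsymbol\theta)|=O(T^{-1/2}).\tag{8}$$

(ii) *Every $\Theta$-valued, possibly randomized, estimator satisfying (8) has*

$$\liminf_{T\to\infty}\mathbb P_{\boldsymbol\theta_0}\big(T^{1/4}\|\bar{\boldsymbol\theta}_T-\boldsymbol\theta_0\|_\Theta>M\big)>0\qquad\forall M>0.$$

*Moreover, no subsequence of $\sqrt T(\Lambda(\bar{\boldsymbol\theta}_T)-\Lambda(\boldsymbol\theta_0))$ has a Gaussian limit under $\mathbb P_{\boldsymbol\theta_0}$.*

## 8 Some Applications of SNPII

To check Assumption 4, write the left side of (4) as $\mathcal L\,k(x\mid\cdot)$, where $\mathcal L$ is a continuous linear functional on $C^2(U)$.

*Nonlinear autoregression.* Let $x_t=\boldsymbol\theta(x_{t-1})+\varepsilon_t$. Suppose that the shock density is positive and smooth, and that it and all its derivatives are $O(\chi^2)$. Then Assumption 1 holds. Fourier transformation of (4) gives $\mathcal L(e^{i\zeta\cdot u})=0$ for small $\zeta$, so $\mathcal L$ annihilates polynomials. Since

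$$\mathcal L(|u-v|^2)=2\operatorname{tr}\Sigma+\lambda(U\setminus\{v\}),\qquad\mathcal L(u-v)=\tau,$$

Assumption 4 holds. The same transformation shows that every point of $U$ is extreme.

With Gaussian shocks, (7) also holds. When $U_0$ contains a neighborhood of zero, Theorems 4 and 5 give the following rates. In the last row, $y_t$ is the log squared return and $|\gamma(\xi)|=\cosh(\pi\xi)^{-1/2}$.

| Measurement error | Rate of SNPII estimator | Range in which it holds and is minimax |
|---|---|---|
| None | $T^{-s/(2s+d)}$ | $s<d/2$ |
| Laplace, $d=1$ | $T^{-s/(2s+5)}$ | $s<5/2$ |
| Gaussian | $(\log T)^{-s/2}$ | all $s$ |
| Log chi-square (stochastic volatility), $d=1$ | $(\log T)^{-s}$ | all $s$ |

*Nonparametric ARCH.* Let $d=1$ and $x_t=\boldsymbol\theta(x_{t-1})\varepsilon_t$, with $U\subset(0,\infty)$ and a positive Schwartz shock density. Integrating (4) against $|x|^{i\zeta}$ gives $\mathcal L(u^{i\zeta})=0$ for small $\zeta$. Hence $\mathcal L$ annihilates $\log^2(u/v)$, which forces $\Sigma=0$ and $\lambda=0$. It also annihilates $\log(u/v)$, which then forces $\tau=0$. Assumptions 1 and 4 hold.

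*Regime probabilities.* Let $k(x\mid u)=uf_1(x)+(1-u)f_2(x)$ satisfy Assumption 1. No interior point of $U$ is extreme. By Theorem 2, at every interior-valued $\boldsymbol\theta_0$ some SNPII estimator is inconsistent.

*Unknown shock variance.* Let $x_t=\boldsymbol\theta(x_{t-1})+\sigma\varepsilon_t$, with standard Gaussian shocks and an unknown constant $\sigma$ in a compact interval of $(0,\infty)$. Treat $(u,\sigma)$ as the coefficient. Assumption 1 holds, but Assumption 4 fails because $\partial_\sigma k=\sigma\Delta_uk$.

The rates can still be recovered by attributing as much dispersion as possible to the shocks. Fix $\alpha\in(0,1)$. Let $\mathcal K_T$ contain every pair $(\boldsymbol\theta,\sigma)$ for which $\mu_T(\hat{\boldsymbol\beta}_T-\boldsymbol\beta^*(\boldsymbol\theta,\sigma))$ does not exceed its $(1-\alpha)$-quantile under $\mathbb P_{\boldsymbol\theta,\sigma}$.

**Corollary 1.** (Unknown Shock Variance) *In this model, let Assumption 5 hold and let $\boldsymbol\theta_0\in\Theta(s,R)$. With probability at least $1-\alpha$, the set $\mathcal K_T$ contains $(\boldsymbol\theta_0,\sigma_0)$. On that event, every $(\boldsymbol\theta,\sigma)\in\mathcal K_T$ whose $\sigma$ is within $T^{-1/2}$ of the supremum over $\mathcal K_T$ satisfies $\|\boldsymbol\theta-\boldsymbol\theta_0\|_\Theta\le C_\alpha r_T$.*

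## 9 Final Remarks

In the models considered here, the sieve needs no upper bound when random coefficients are detectable. The resulting estimator can even be minimax. However, $\sqrt T$-consistency in norm and asymptotic normality both fail in the setting of Theorem 6.

The results rely on a bounded coefficient, uniform ergodicity and correct specification. Unlike Blasques (2011), we let the number of simulations grow. We make no claim about the cost of computing the estimator, and we do not know whether the logarithm at $s=a+d/2$ is necessary.

## A Lemmas and Definitions

Lemmas 1–3 and 5 use Assumptions 1 and 2 only. Put

$$m_{\boldsymbol\theta}(x):=H(\boldsymbol\theta(x))\pi_{\boldsymbol\theta}(x),\qquad e(\boldsymbol\theta)^2:=\int|\boldsymbol\theta-\boldsymbol\theta_0|^2\chi\,\pi_{\boldsymbol\theta}\,dx.$$

Write $\Phi(y,y')$ for the function $(\xi,\zeta)\mapsto e^{i\xi\cdot y+i\zeta\cdot y'}$, which has norm one in every $\mathcal B_L$. By dominated convergence, $H$ is smooth with bounded derivatives on $U$. Conditioning on $x_0$ gives

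$$\boldsymbol\beta^*(\boldsymbol\theta)(\xi,\cdot)=\int\Gamma(\xi,x)m_{\boldsymbol\theta}(x)\,dx,\qquad\langle g,\boldsymbol\beta^*(\boldsymbol\theta)\rangle_L=\int\langle A_Lg,m_{\boldsymbol\theta}\rangle\,dx.\tag{9}$$

**Lemma 1.** (Ergodicity and Perturbation) *There is $\rho\in(0,1)$ such that, for every $\boldsymbol\theta$ and every initial state, the law of $x_j$ is within total variation distance $\rho^j$ of a unique stationary law. Its density satisfies $\underline k\le\pi_{\boldsymbol\theta}\le C\chi^2$. Furthermore, for all $\boldsymbol\theta,\boldsymbol\theta_0\in\Theta$,*

$$|\pi_{\boldsymbol\theta}-\pi_0|\le C\chi^2e(\boldsymbol\theta),\qquad\|m_{\boldsymbol\theta}-m_{\boldsymbol\theta_0}\|_{\mathbb H}\le C\big(|\boldsymbol\theta-\boldsymbol\theta_0|\pi_{\boldsymbol\theta}+\chi^2e(\boldsymbol\theta)\big),\tag{10}$$

*and $\mu_T(\boldsymbol\beta^*(\boldsymbol\theta)-\boldsymbol\beta^*(\boldsymbol\theta_0))\le Ce(\boldsymbol\theta)$.*

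*Proof.* Let $K_{\boldsymbol\theta}$ be the transition operator. Its kernel dominates $\underline k$, so it contracts signed measures of mass zero by the factor $1-\int\underline k$. This gives the first claim. The bounds on $\pi_{\boldsymbol\theta}$ follow from $\pi_{\boldsymbol\theta}=\pi_{\boldsymbol\theta}K_{\boldsymbol\theta}$.

Since $\pi_{\boldsymbol\theta}/\chi\le C\chi$ is integrable, Cauchy–Schwarz gives $\int|\boldsymbol\theta-\boldsymbol\theta_0|\pi_{\boldsymbol\theta}\le Ce(\boldsymbol\theta)$. Now write

$$\pi_{\boldsymbol\theta}-\pi_0=\pi_{\boldsymbol\theta}(K_{\boldsymbol\theta}-K_{\boldsymbol\theta_0})+(\pi_{\boldsymbol\theta}-\pi_0)K_{\boldsymbol\theta_0}.$$

The first term is bounded pointwise by $C\chi^2e(\boldsymbol\theta)$. Contraction then yields $\|\pi_{\boldsymbol\theta}-\pi_0\|_1\le Ce(\boldsymbol\theta)$, so the second term has the same pointwise bound. The remaining claims follow from (9) and the fact that $H$ is bounded and Lipschitz. □

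**Lemma 2.** (Sampling Error) $\sup_{\boldsymbol\theta}\mathbb E_{\boldsymbol\theta}\,\mu_T(\hat{\boldsymbol\beta}_T-\boldsymbol\beta^*(\boldsymbol\theta))^2\le C/T$.

*Proof.* By Lemma 1, $W_t:=(y_{t-1},y_t)$ is $\phi$-mixing with $\phi(j)\le\rho^{j-1}$. Ibragimov's (1962) inequality states that $|\operatorname{Cov}(X,Y)|\le2\phi(j)^{1/2}\|X\|_2\|Y\|_2$ when $X$ and $Y$ depend on a past and a future that are $j$ periods apart. Hence

$$\operatorname{Var}\sum_{t=1}^TF(W_t)\le CT\,\mathbb EF(W_1)^2.\tag{11}$$

Next consider a fourth cumulant of functions of $W_{t_1},\dots,W_{t_4}$ bounded by one. Split the ordered dates at their largest gap $j$. The cumulant is a polynomial in mixed moments, and it would vanish if the two groups were independent. It is therefore $O(\rho^{j/2})$. There are at most $CT(j+1)^2$ quadruples with largest gap $j$, so these cumulants have absolute sum $O(T)$.

Let $X(i)$ denote the real and imaginary parts of $\sqrt T(\hat{\boldsymbol\beta}_T-\boldsymbol\beta^*(\boldsymbol\theta))$, with $i$ ranging over two copies of the space carrying $w_L\otimes w$. Set $Z_L:=\int X(i)^2di$, and let $V_L$ be the covariance operator of $X$. By (11), $\mathbb EZ_L=\operatorname{tr}V_L\le C$. Also,

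$$\operatorname{Cov}\big(X(i)^2,X(i')^2\big)=2\operatorname{Cov}\big(X(i),X(i')\big)^2+O(1/T).$$

Integrating gives $\operatorname{Var}Z_L\le2\|V_L\|_{\rm op}\operatorname{tr}V_L+C/T$.

The density of $y_0$ is bounded uniformly in $\boldsymbol\theta$. For $\|g\|_L=1$, Cauchy–Schwarz in $\zeta$ and Plancherel's identity in $\xi$ yield

$$\mathbb E\langle g,\Phi(W_1)\rangle_L^2\le C\iint\Big|\int\overline{g(\xi,\zeta)}e^{i\xi\cdot y}w_L(d\xi)\Big|^2dy\,w(d\zeta)\le C2^{-Lq}.$$

Thus $\|V_L\|_{\rm op}\le C2^{-Lq}$ by (11). Finally,

$$\mathbb E\max_{L\le L_T}Z_L\le\max_{L\le L_T}\mathbb EZ_L+\Big(\sum_{L\le L_T}\operatorname{Var}Z_L\Big)^{1/2}\le C.\qquad\square$$

**Lemma 3.** (Simulation Error) *If $\Theta_T$ is finite and $S\ge\log(T|\Theta_T|)$, then*

$$\mathbb E\max_{\boldsymbol\theta\in\Theta_T}\mu_T\big(\tilde{\boldsymbol\beta}_{T,S}(\boldsymbol\theta)-\boldsymbol\beta^*(\boldsymbol\theta)\big)\le CT^{-1/2}.$$

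*Proof.* Fix $\boldsymbol\theta$, $L$ and one simulated path. Given the path up to date $j$, the conditional mean of $\Phi(\tilde y_{t-1},\tilde y_t)-\boldsymbol\beta^*(\boldsymbol\theta)$ has norm at most $2\rho^{t-1-j}$ for $t\ge j+2$. The sum of these terms over $t\le T$ therefore has a mean of bounded norm, and its Doob martingale has $T+1$ bounded increments.

Pinelis (1994, Theorem 3.5) shows that a Hilbert-valued martingale started at zero, with $n$ increments bounded by $C$, exceeds $r$ in norm with probability at most $2\exp(-r^2/(2nC^2))$. Concatenating the $S$ paths gives

$$\mathbb P\big(\|\tilde{\boldsymbol\beta}_{T,S}(\boldsymbol\theta)-\boldsymbol\beta^*(\boldsymbol\theta)\|_L>C/T+r\big)\le2e^{-cSTr^2}.$$

By a union bound and integration, the expected maximum is at most $C/T+C\{\log(2|\Theta_T|(L_T+1))/(ST)\}^{1/2}$. □

**Lemma 4.** (Exposing Functional) *Under Assumptions 1, 2 and 4, there is a smooth $\ell:\operatorname{int}U\to\mathbb H$ satisfying (5). There are also smooth maps $\ell_1,\dots,\ell_p$ such that, uniformly over $v\in U_0$ and $u\in U$,*

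$$\langle\ell(v),H(u)\rangle\le C|u-v|^2,\qquad|\langle\ell_j(v),H(u)\rangle-(u-v)_j|\le C|u-v|^2.$$

*Proof.* Let $E$ be the compact set of triples $(v,u,n)$ with $u,v\in U$, $|n|=1$ and $u-v=|u-v|n$. On $E$, the map

$$\mathcal D(v,u,n):=\int_0^1(1-t)\,D^2H(v+t(u-v))[n,n]\,dt$$

is continuous. Taylor's formula reads

$$H(u)-H(v)-DH(v)(u-v)=|u-v|^2\mathcal D(v,u,n).$$

Fix an interior $v$. The averages of $\mathcal D(v,\cdot,\cdot)$ under probability measures on the $v$-section of $E$ form a compact convex set $\mathcal M_v$.

Suppose that one such average equals $-DH(v)\tau$. Let $\lambda$ be the distribution of $u$ restricted to $\{u\ne v\}$, and let $\Sigma$ be the integral of $nn'/2$ over $\{u=v\}$. The left side of (4) is then an integrable function whose image under $G$ has Fourier transform zero $w$-almost everywhere, hence everywhere by continuity. Assumption 2 implies (4). This contradicts Assumption 4, because $2\operatorname{tr}\Sigma+\lambda(U\setminus\{v\})=1$. Thus $\mathcal M_v$ is disjoint from the range of $DH(v)$. The same argument with $\Sigma=0$ and $\lambda=0$ shows that $DH(v)$ is injective.

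By separation, some $h\in\mathbb H$ is orthogonal to that range and satisfies $\langle h,\cdot\rangle\ge2$ on $\mathcal M_v$. Let $h(v')$ be the projection of $h$ onto the orthogonal complement of the range of $DH(v')$. It is smooth near $v$. By compactness of $E$, we have $\langle h(v'),\mathcal D(v',\cdot,\cdot)\rangle\ge1$ for $v'$ near $v$. Therefore

$$\langle h(v'),H(u)-H(v')\rangle\ge|u-v'|^2.$$

The element $h_0:=1_{\{0\}}/w(\{0\})$ satisfies $\langle h_0,H(u)\rangle=1$ for all $u$. Hence $h(v')-\langle h(v'),H(v')\rangle h_0$ satisfies (5) locally. Property (5) is preserved by convex combinations, so a smooth partition of unity yields $\ell$. The upper bound follows from Taylor's formula at the interior minimum $u=v$.

For $\ell_j(v)$, take the $j$th column of $DH(v)(DH(v)^*DH(v))^{-1}$ and subtract the multiple of $h_0$ that makes it orthogonal to $H(v)$. Taylor's formula gives the stated bound. □

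**Lemma 5.** (Interpolation Inequality) *For bounded measurable $f:\mathbb R^d\to\mathbb H$ and $r:=\mu_T(\boldsymbol\beta^*(\boldsymbol\theta)-\boldsymbol\beta^*(\boldsymbol\theta_0))$,*

$$\Big|\int\langle f,m_{\boldsymbol\theta}-m_{\boldsymbol\theta_0}\rangle dx\Big|\le\tfrac12e(\boldsymbol\theta)^2+C\,\Psi_T(f,r).$$

*Proof.* Write $f=\sum_{L\le L_T}A_Lg_L+f'$. By (9), the sum contributes at most $r\sum_L\|g_L\|_L$. By (10), the remainder contributes at most

$$C\int\|f'\|_{\mathbb H}\big(|\boldsymbol\theta-\boldsymbol\theta_0|\pi_{\boldsymbol\theta}+\chi^2e(\boldsymbol\theta)\big)dx\le Ce(\boldsymbol\theta)\Big(\int\|f'\|_{\mathbb H}^2\chi\,dx\Big)^{1/2}.$$

Here we used Cauchy–Schwarz and $\pi_{\boldsymbol\theta}/\chi\le C\chi$. The right side is at most $\frac12e(\boldsymbol\theta)^2+C\int\|f'\|^2_{\mathbb H}\chi$. Take the infimum over the $g_L$. □

**Lemma 6.** (Frequency Decomposition) *Let Assumption 5 hold, and let $f/\chi$ lie in a bounded subset of $\mathcal C^s(\mathbb R^d;\mathbb H)$. Put $\gamma_L:=\min_{|\xi|\le2^L}|\gamma(\xi)|$. Then $f=\sum_{L\ge0}A_Lg_L$ in $L^2(dx)$, with*

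$$\|A_Lg_L\|_2\le C2^{-Ls},\qquad\|g_L\|_L\le C2^{L(d/2-s)}/\gamma_L.$$

*In particular, for every $0\le J\le L_T$,*

$$\Psi_T(f,r)\le C\Big(2^{-2Js}+r\sum_{L\le J}2^{L(d/2-s)}/\gamma_L\Big).\tag{12}$$

*Proof.* Write $f(x)=\int e^{-i\xi\cdot x}\check f(\xi)d\xi$ in the $L^2$ sense. Let $I_0$ be the unit ball, and let $I_L:=\{2^{L-1}<|\xi|\le2^L\}$ for $L\ge1$.

All derivatives of $\chi$ are $O(\chi)$. Hence the difference of $f$ of order $\lceil s\rceil$ with step $|h|\le1$ is bounded by $C|h|^s\chi$. Plancherel's identity gives

$$\int|e^{ih\cdot\xi}-1|^{2\lceil s\rceil}\|\check f(\xi)\|_{\mathbb H}^2d\xi\le C|h|^{2s}.$$

Take steps of length $2^{-L}$ along each axis and sum. This yields $\|\check f1_{I_L}\|_2\le C2^{-Ls}$ for $L\ge1$. The case $L=0$ follows from $\|f\|_2\le C$.

Since $\Gamma(\xi,x)=\gamma(\xi)e^{i\xi\cdot x}$, the functions $g_L:=\operatorname{vol}\{|\xi|\le2^L\}\,\check f1_{I_L}/\bar\gamma$ have the stated properties. Truncation at $J$ gives (12). □

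## B Proofs

### B.1 Proof of Theorem 1

Since $\pi_{\boldsymbol\theta}\le C\chi^2$, the laws of $(y_0,y_1)$ are uniformly tight, and their characteristic functions are equicontinuous. By the Arzelà–Ascoli theorem and dominated convergence, $\boldsymbol\beta^*(\Theta)$ is totally bounded for $\mu_T$.

Convergence in $\|\cdot\|_\Theta$ implies local convergence in measure, and hence $e\to0$. So $\boldsymbol\beta^*$ is continuous by Lemma 1. A finite $T^{-1/2}$-net can therefore be taken from the image of the dense union, which proves the first claim. The first minimizer in a fixed enumeration of $\Theta_T$ is measurable.

Choose $\boldsymbol\theta'\in\Theta_T$ for $\boldsymbol\theta_0$ as in Assumption 3(i), and compare $\hat{\boldsymbol\theta}_{T,S}$ with $\boldsymbol\theta'$ in (2). The triangle inequality bounds $\mu_T(\boldsymbol\beta^*(\hat{\boldsymbol\theta}_{T,S})-\boldsymbol\beta^*(\boldsymbol\theta_0))$ by

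$$2\mu_T\big(\hat{\boldsymbol\beta}_T-\boldsymbol\beta^*(\boldsymbol\theta_0)\big)+2\max_{\boldsymbol\theta\in\Theta_T}\mu_T\big(\tilde{\boldsymbol\beta}_{T,S}(\boldsymbol\theta)-\boldsymbol\beta^*(\boldsymbol\theta)\big)+T^{-1/2}+\eta_T.$$

Lemmas 2 and 3 give (3). □

### B.2 Proof of Theorem 2

*(i) implies (ii).* The stationary laws $M_n$ of $(x_0,\boldsymbol\theta_n(x_0))$ under $\boldsymbol\theta_n$ are tight. Let $M$ be a weak subsequential limit. Along that subsequence,

$$\boldsymbol\beta^*(\boldsymbol\theta_n)(\xi,\zeta)\to\int\Gamma(\xi,x)H(u)(\zeta)\,M(dx,du).$$

The limit is a characteristic function. It agrees with $\boldsymbol\beta^*(\boldsymbol\theta_0)$ almost everywhere for each $w_L\otimes w$, hence everywhere.

Apply the injectivity of $G$ to one coordinate at a time. This gives

$$\int_UM(dx,du)\,k(x'\mid u)\,dx'=\pi_0(x)k(x'\mid\boldsymbol\theta_0(x))\,dx\,dx'.$$

Thus $M=\pi_0(x)dx\,\nu_x(du)$, where $\int k(\cdot\mid u)\nu_x(du)=k(\cdot\mid\boldsymbol\theta_0(x))$ for almost every $x$. By (i), $\nu_x$ is the point mass at $\boldsymbol\theta_0(x)$. The whole sequence $M_n$ therefore converges to this $M$.

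For any bounded continuous $\boldsymbol\theta'$, test this convergence against $|u-\boldsymbol\theta'(x)|$ to obtain

$$\limsup_n\int|\boldsymbol\theta_n-\boldsymbol\theta_0|\pi_{\boldsymbol\theta_n}\le C\int|\boldsymbol\theta'-\boldsymbol\theta_0|\chi^2.$$

The right side can be made arbitrarily small. Since $U$ is bounded and $\pi_{\boldsymbol\theta_n}\ge\underline k$, (ii) follows.

*(ii) implies (iii).* By (ii), for each $\epsilon>0$ there are $J$ and $\delta>0$ such that $\max_{L\le J}\|\boldsymbol\beta^*(\boldsymbol\theta)-\boldsymbol\beta^*(\boldsymbol\theta_0)\|_L<\delta$ implies $\|\boldsymbol\theta-\boldsymbol\theta_0\|_\Theta<\epsilon$. Now apply (3).

*(iii) implies (i).* Suppose that (i) fails. The pairs $(v,\nu)$ satisfying the mixture identity in Definition 1 form a compact set. By the measurable maximum theorem (Aliprantis and Border 2006, Theorem 18.19), we can choose measurably, for each $v$, a solution $\nu$ maximizing $\int|u-v|^2\nu(du)$. Let $\nu_x$ be the choice at $v=\boldsymbol\theta_0(x)$.

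Ordinary functions are dense among Young measures over a nonatomic base measure (Warga 1972, Section IV.2). That is, there are $\boldsymbol\theta_n\in\Theta$ with

$$\int F(x,\boldsymbol\theta_n(x))\pi_0\,dx\to\iint F(x,u)\nu_x(du)\pi_0\,dx$$

for every bounded $F$ that is measurable in $x$ and continuous in $u$. We use this three times.

First, $F=|u-\boldsymbol\theta_0(x)|^2\chi\underline k/\pi_0$ shows that $\|\boldsymbol\theta_n-\boldsymbol\theta_0\|_\Theta$ has a positive limit. Second, $F=k(x'\mid u)$ and Scheffé's lemma give $\|\pi_0K_{\boldsymbol\theta_n}-\pi_0\|_1\to0$, so $\|\pi_{\boldsymbol\theta_n}-\pi_0\|_1\to0$ by contraction. Third, $F=\Gamma(\xi,x)H(u)(\zeta)$ now gives $\boldsymbol\beta^*(\boldsymbol\theta_n)\to\boldsymbol\beta^*(\boldsymbol\theta_0)$ pointwise, and hence in every $\mathcal B_L$.

Choose $n(T)\ge T$ with $\mu_T(\boldsymbol\beta^*(\boldsymbol\theta_{n(T)})-\boldsymbol\beta^*(\boldsymbol\theta_0))\le T^{-1/2}$, and take an admissible sieve containing $\boldsymbol\theta_{n(T)}$. Lemmas 2 and 3 give $\mathbb E_{\boldsymbol\theta_0}Q_{T,S}(\boldsymbol\theta_{n(T)})\le C_0T^{-1/2}$.

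Set $\eta_T=2C_0T^{-1/2}$. Select $\boldsymbol\theta_{n(T)}$ whenever it satisfies (2), and an exact minimizer otherwise. This SNPII estimator equals $\boldsymbol\theta_{n(T)}$ with probability at least $1/2$, so it is inconsistent. □

### B.3 Proof of Theorem 3

By (5) and Lemma 5, with $r$ as in that lemma,

$$e(\boldsymbol\theta)^2\le\int\langle f_0,m_{\boldsymbol\theta}\rangle dx=\int\langle f_0,m_{\boldsymbol\theta}-m_{\boldsymbol\theta_0}\rangle dx\le\tfrac12e(\boldsymbol\theta)^2+C\Psi_T(f_0,r).$$

Hence

$$\|\boldsymbol\theta-\boldsymbol\theta_0\|_\Theta^2\le e(\boldsymbol\theta)^2\le C\Psi_T(f_0,r).\tag{13}$$

The function $\Psi_T(f_0,\cdot)$ is concave and nondecreasing, and $\Psi_T(f_0,Cr)\le C\Psi_T(f_0,r)$ for $C\ge1$. Jensen's inequality and (3) give $\mathbb E\,e(\hat{\boldsymbol\theta}_{T,S})^2\le C\Psi_T(f_0,T^{-1/2})$. □

### B.4 Proof of Theorem 4

The map $\ell$ has bounded derivatives on the convex hull of $U_0$. By the chain rule, $\ell(\boldsymbol\theta_0)$ is bounded in $\mathcal C^s$ uniformly over $\Theta(s,R)$. So (12) applies to $f_0$.

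In case (a), take $2^J\asymp T^{1/(2s+2a+d)}$. The bound becomes

$$C2^{-2Js}+CT^{-1/2}\sum_{L\le J}2^{L(a+d/2-s)}\le Cr_T^2.$$

In case (b), for large $T$, take the largest $J$ with $2^{Jb}\le(c/4)\log T$, where $c$ is as in Assumption 5(b). Then $1/\gamma_J\le CT^{1/4}$, and the first term of (12) dominates. Theorem 3 gives the first claim.

For (6), apply Lemma 5 to $f=\psi\,\ell_j(\boldsymbol\theta_0)$. By (12) with $J=L_T$, we have $\Psi_T(f,r)\le C(T^{-2s}+r)$ uniformly in $\psi$. By Lemma 4,

$$\int\langle f,m_{\boldsymbol\theta}-m_{\boldsymbol\theta_0}\rangle dx=\int\psi\,(\boldsymbol\theta-\boldsymbol\theta_0)_j\,\pi_{\boldsymbol\theta}\,dx+O(e(\boldsymbol\theta)^2).$$

Replacing $\pi_{\boldsymbol\theta}$ by $\pi_0$ costs another $O(e(\boldsymbol\theta)^2)$. This follows from (10), because $\chi\pi_{\boldsymbol\theta}$ is bounded below on the fixed ball. The supremum in (6) is thus at most $C(e(\boldsymbol\theta)^2+r+T^{-2s})$ at $\boldsymbol\theta=\hat{\boldsymbol\theta}_{T,S}$. Each term has expectation $O(T^{-1/2})$, by (3) and Section B.3. □

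### B.5 Proof of Theorem 5

We use Assouad's lemma in the following form (Tsybakov 2009, Theorem 2.12 and Lemma 2.3). Suppose that parameters indexed by $\{\pm1\}^N$ have squared distances at least $\Delta^2$ times their Hamming distances. Suppose also that neighboring laws have Hellinger affinity at least $A$. Then the maximal mean squared error of any estimator is at least $N\Delta^2A^2/16$.

*Reduction to an observed chain.* Write $\varepsilon_t=\varepsilon_t'+\varepsilon_t''$, with independent summands of $N(0,\sigma^2I/2)$ density $\varphi$. Reveal also $v_t:=\boldsymbol\theta(x_{t-1})+\varepsilon_t'$ for $0\le t\le T+1$, which can only help the estimator.

The data now consist of $v_0$ and the pairs $(y_t,v_{t+1})$. Given the earlier data, with $v_t=v$, the next pair has density

$$p_{\boldsymbol\theta}(y,v'\mid v)=\mathbb E\big[\varphi(y-z_0-v)\,\varphi(v'-\boldsymbol\theta(y-z_0))\big].$$

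For two parameters, put $\mathfrak h^2:=\sup_v\iint(\sqrt{p_{\boldsymbol\theta}}-\sqrt{p_{\boldsymbol\theta'}})^2dy\,dv'$. The kernel of $v_t$ dominates $\min_{u\in U}\varphi(v'-u)$. By contraction, the two stationary laws of $v_0$ differ by $O(\mathfrak h)$ in total variation. For small $\mathfrak h$, the affinity of the full laws is therefore at least $(1-C\mathfrak h)(1-\mathfrak h^2/2)^{T+1}$. It stays bounded away from zero when $\mathfrak h^2=O(1/T)$.

Write $D:=p_{\boldsymbol\theta}-p_{\boldsymbol\theta'}$, $\varphi_v(x):=\varphi(x-v)$ and $\varphi^\pm(v):=\varphi(v)e^{\pm C|v|}$. For $x$ in a bounded set, $\varphi_v(x)\ge c\varphi^-(v)$, and any fixed number of derivatives of $\varphi_v$ are $O(\varphi^+(v))$. Both $\varphi^+$ and $(\varphi^+)^2/\varphi^-$ are bounded and integrable.

*Part (a).* Fix an integer $m\ge2a+s$ and put $h:=T^{-1/(2s+2a+d)}$. Let $\mathsf S_r$ denote translation by $r\iota$, and define

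$$\mathsf P:=\prod_{i=0}^{m-1}(I-\mathsf S_{2^ih})=\sum_{j=0}^{2^m-1}\pm\mathsf S_{jh}.$$

Place $N\asymp h^{-d}$ disjoint boxes of size $2^mh\times h\times\dots\times h$ in the unit cube, with lower corners $o_1,\dots,o_N$. Take a nonzero smooth $\psi$ supported in $(0,1)^d$, and set

$$b_j(x):=ch^s\psi((x-o_j)/h)\,\iota,\qquad\boldsymbol\theta^\omega:=\sum_{j\le N}\omega_j\mathsf Pb_j,\qquad\omega\in\{\pm1\}^N.$$

For small $c$, these functions lie in $\Theta(s,R)$, and we may take $\Delta^2\asymp h^{2s+d}$.

Consider two sign vectors differing only at $j$, and put $B(x):=\varphi(v'-b_j(x))-\varphi(v'+b_j(x))$. This expression is odd in $b_j$, and the translates in $\mathsf Pb_j$ have disjoint supports. Hence $D(\cdot,v'\mid v)$ is, up to sign, the convolution of $\varphi_v\mathsf PB$ with the law of $z_0$. Moreover, $B$ is supported in a cube of volume $h^d$, and $|B|\le Ch^s\varphi^+(v')$.

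Move the $m$ differences in $\mathsf P$ onto $\varphi_v(x)e^{i\xi\cdot x}$. This bounds the Fourier transform of $\varphi_v\mathsf PB$ by

$$Ch^{m+s+d}(1+|\xi|)^m\varphi^+(v)\varphi^+(v').$$

Use this bound for $|\xi|\le1/h$. For $|\xi|>1/h$, use $|\gamma|\le Ch^a$ and Plancherel's identity. Together they give

$$\int D^2dy\le Ch^{2s+2a+d}\varphi^+(v)^2\varphi^+(v')^2.$$

Fix a large $M$. For $|y|\le M$, we have $p_{\boldsymbol\theta^\omega}\ge c\varphi^-(v)\varphi^-(v')$. For $|y|>M$, only the smooth part of the error law enters $D$. Moving the differences onto the product of that density and $\varphi_v$ gives

$$\int_{|y|>M}|D|\,dy\le Ch^{m+s+d}\varphi^+(v)\varphi^+(v').$$

Since $(\sqrt p-\sqrt{p'})^2\le\min\{(p-p')^2/p,\,|p-p'|\}$, we obtain $\mathfrak h^2\le Ch^{2s+2a+d}=C/T$. Assouad's lemma yields the lower bound $ch^{2s}$.

*Part (b).* Take $\boldsymbol\theta^\pm(x):=\pm cJ^{-s}\sin(J\iota\cdot x)\,\iota$ with $J$ large. These functions lie in $\Theta(s,R)$, and their squared distance is of order $J^{-2s}$.

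The function $B(x):=\varphi(v'-\boldsymbol\theta^+(x))-\varphi(v'-\boldsymbol\theta^-(x))$ changes sign under a shift by half a period. So $B=\sum_{n\text{ odd}}B_ne^{inJ\iota\cdot x}$, with $|B_n|\le\sup|B|\le C\varphi^+(v')$.

The Fourier transform of $\varphi_ve^{inJ\iota\cdot x}$ has modulus $\exp(-\sigma^2|\xi+nJ\iota|^2/4)$. Split the frequencies at $|\xi|=|n|J/2$ and use $b\le2$. This gives

$$\|D(\cdot,v'\mid v)\|_2\le C\varphi^+(v')\sum_{n\ne0}e^{-c(|n|J)^b}\le C\varphi^+(v')e^{-cJ^b}.$$

Let $\mathbb E|z_0|^r<\infty$. Apply Cauchy–Schwarz on $\{|y-v|\le M\}$ and Markov's inequality outside it to get

$$\mathfrak h^2\le\sup_v\iint|D|\,dy\,dv'\le C\big(M^{d/2}e^{-cJ^b}+M^{-r}\big).$$

This is $O(1/T)$ for $M=T^{1/r}$ and $J=(C'\log T)^{1/b}$ with $C'$ large. Apply Assouad's lemma with $N=1$. □

### B.6 Proof of Theorem 6

Take a nonzero, nonnegative, smooth $\psi$ with compact support, and apply Lemma 6 to $f:=\psi\,\ell(\boldsymbol\theta_0)$. Since $s>a+d/2$, we have $\sum_L\|g_L\|_L<\infty$. So $F:=\sum_L\langle g_L,\Phi\rangle_L$ is bounded and continuous, and $\Lambda(\boldsymbol\theta)=\int\langle f,m_{\boldsymbol\theta}\rangle dx$ by (9). Lemma 4 gives

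$$\int\psi|\boldsymbol\theta-\boldsymbol\theta_0|^2\underline k\,dx\le\Lambda(\boldsymbol\theta)\le C\|\boldsymbol\theta-\boldsymbol\theta_0\|_\Theta^2.\tag{14}$$

Truncate the expansion of $f$ at $L_T$ and use $\sup_{\boldsymbol\theta}\|m_{\boldsymbol\theta}\|_2\le C$. This gives

$$|\Lambda(\boldsymbol\theta')-\Lambda(\boldsymbol\theta)|\le C\mu_T(\boldsymbol\beta^*(\boldsymbol\theta')-\boldsymbol\beta^*(\boldsymbol\theta))+CT^{-s}.$$

Since $s>1/2$, part (i) follows from (3).

For part (ii), let $C_1T^{-1/2}$ bound the left side of (8). Fix $A>0$, and define $\delta>0$ and an event $E_T$ by

$$\delta^2\int\psi\underline k\,dx=(A+4C_1)T^{-1/2},\qquad E_T:=\{\sqrt T\Lambda(\bar{\boldsymbol\theta}_T)\ge A\}.$$

Partition $\mathbb R^d$ into cubes of side $h$ and give each cube a sign. Let $\omega(x)$ be the sign of the cube containing $x$. For large $T$, the function $\boldsymbol\theta^\omega:=\boldsymbol\theta_0+\delta\omega\iota$ belongs to $\Theta$. By (14), (8) and Markov's inequality,

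$$\mathbb P_{\boldsymbol\theta^\omega}(E_T)\ge3/4\qquad\text{for all }\omega\text{ and }h.$$

By (10), drawing $x_0$ from $\pi_0$ instead changes this probability by at most $C\delta$. Make this change, and then average over independent fair signs.

Let $\mathbb Q$ be the law under which $x_0\sim\pi_0$ and a fresh sign is drawn at every date. The averaged law can be coupled with $\mathbb Q$ until some cube is visited twice. Transition densities are bounded, so this happens by date $T$ with probability at most $CT^2h^d$. Letting $h\to0$ gives $\mathbb Q(E_T)\ge3/4-C\delta\ge1/2$ for large $T$.

At a state with $\boldsymbol\theta_0(x)=v$, the transition densities under $\mathbb Q$ and $\mathbb P_{\boldsymbol\theta_0}$ differ by

$$\frac{k(\cdot\mid v+\delta\iota)+k(\cdot\mid v-\delta\iota)}2-k(\cdot\mid v)=\frac{\delta^2}2\int_{-1}^1(1-|t|)\,\partial_{u_1}^2k(\cdot\mid v+t\delta\iota)\,dt.$$

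By (7), their chi-square divergence is at most $C\delta^4$. Successive conditioning gives

$$\mathbb E_{\boldsymbol\theta_0}\Big(\frac{d\mathbb Q}{d\mathbb P_{\boldsymbol\theta_0}}\Big)^2\le(1+C\delta^4)^T\le e^{C(A+4C_1)^2}.$$

By Cauchy–Schwarz, $\mathbb P_{\boldsymbol\theta_0}(E_T)\ge\frac14e^{-C(A+4C_1)^2}$ for large $T$.

As $A$ is arbitrary, the upper bound in (14) proves the first assertion of (ii). Finally, $\Lambda\ge0=\Lambda(\boldsymbol\theta_0)$. Every subsequential limit law of $\sqrt T\Lambda(\bar{\boldsymbol\theta}_T)$ is thus carried by $[0,\infty)$ and charges every half-line $[A,\infty)$. No Gaussian law, degenerate or not, has both properties. □

### B.7 Proof of Corollary 1

Coverage holds by the definition of a quantile. Lemmas 1, 2 and 5 apply with coefficient $(u,\sigma)$. By Lemma 2, all the quantiles are at most $C(\alpha T)^{-1/2}$.

On the coverage event, a pair as in the statement has $\sigma\ge\sigma_0-T^{-1/2}$. Put $\sigma':=\max\{\sigma,\sigma_0\}$. The triangle inequality and Lemma 1 give

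$$\mu_T\big(\boldsymbol\beta^*(\boldsymbol\theta,\sigma')-\boldsymbol\beta^*(\boldsymbol\theta_0,\sigma_0)\big)\le C_\alpha T^{-1/2}.$$

Here $H(u,\sigma)(\zeta)=\gamma(\zeta)e^{i\zeta\cdot u-\sigma^2|\zeta|^2/2}$. Let $I:=\{|\zeta|\le1/\operatorname{diam}U\}$, let $h_0:=1_{\{0\}}/w(\{0\})$, and define

$$\ell(v)(\zeta):=C_2\Big(w(I)h_0(\zeta)-1_I(\zeta)\,e^{i\zeta\cdot v+\sigma_0^2|\zeta|^2/2}\big/\overline{\gamma(\zeta)}\Big).$$

This map is smooth in $v$, and

$$\langle\ell(v),H(u,\sigma')\rangle=C_2\int_I\Big[1-e^{-(\sigma'^2-\sigma_0^2)|\zeta|^2/2}\cos\big(\zeta\cdot(u-v)\big)\Big]w(d\zeta).$$

The right side vanishes at $(u,\sigma')=(v,\sigma_0)$. For $\sigma'\ge\sigma_0$, the integrand is at least $c\{(\sigma'-\sigma_0)|\zeta|^2+(\zeta\cdot(u-v))^2\}$. Since $w$ has full support, the right side is at least $|u-v|^2+(\sigma'-\sigma_0)^2$ once $C_2$ is large.

These two properties are all that the proof of (13) uses from (5). Apply that proof at $(\boldsymbol\theta,\sigma')$, and bound $\Psi_T$ as in Section B.4. □
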